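# A Short Proof of the Breakdown Value of Cellwise Least Trimmed Squares Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A few bad cells in each variable can spoil every case of a regression dataset. The cellLTS estimator of Raymaekers and Rousseeuw was designed for this situation. Their main result says that, for $n$ cases and subset size $h$, its cellwise and casewise breakdown values equal $(n-h+1)/n$ when the $p$ regressors are in general position and $h\geqslant[(n+p+1)/2]$. We give a short proof that relies on no other breakdown theorem. It covers the intercept as well as the slopes, and it needs only $n/2<h\leqslant n$, without general position. Like the original result, it concerns the theoretical estimator, with exact scatter and regression fits, all pairwise differences, fixed tuning constants, robust column locations, and no reweighting.

## 1 Introduction

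Errors in a data matrix need not be confined to a few of its rows. In the cellwise model of Alqallaf et al. (2009) they can be scattered so widely that no row is entirely clean. How much of this an estimator tolerates is measured by a cellwise version of the breakdown value of Donoho and Huber (1983).

For casewise outliers, trimmed regression is well understood. The breakdown value of least trimmed squares (LTS) is classical (Rousseeuw, 1984; Rousseeuw and Leroy, 1987). Alfons et al. (2013) added an $L_1$ penalty and obtained the value $(n-h+1)/n$, where $h$ is the number of retained cases. Zuo (2023) gave a version that includes ridge penalties.

Much less is known for cellwise outliers; see the review by Hubert et al. (2026). Raymaekers and Rousseeuw (2024) constructed the covariance estimator cellMCD and derived its breakdown value. Raymaekers and Rousseeuw (2026), henceforth RR, then introduced *cellLTS*. It cleans the regressors by means of cellMCD, fits the slopes by a ridge LTS on standardized pairwise differences, and estimates the intercept from the residuals. Their main result gives its breakdown value as $(n-h+1)/n$.

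For the upper bound, RR make the covariance estimate explode. For the lower bound they invoke the breakdown behavior of cellMCD and confine $p+1$ scale estimates from above and below. They then bound the standardized slopes and carry that bound back to the original units.

Two observations make these steps unnecessary for the upper bound and for the slopes.

* Shifting $n-h+1$ responses leaves the cleaned regressors unchanged. The fitted hyperplane passes through the mean of $h$ cleaned cases, so it must follow the shift.
* In the original units, the scale of the response cancels from the ridge objective. Comparison with the zero vector then bounds the slopes, whatever the regressors are.

Each observation yields a one-line inequality, (A.1) and (A.2) below, and together they replace the argument of RR. The rest of our proof bounds the intercept, which is part of the statement in RR but is not treated in their proof. This takes one elementary lemma.

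Several ingredients are borrowed. Comparing a penalized fit with the zero vector is the device of Alfons et al. (2013), and RR use it too. The scale equivariance of ridge regression is well known. Comparing the cellMCD solution with a candidate made of clean cells is the idea behind Proposition 2 of Raymaekers and Rousseeuw (2024). We prove all that we use.

Section 2 sets up the building blocks. Section 3 defines the estimator and states the result, and Section 4 closes the paper. The main proofs are in the Supplementary Material.

## 2 Preliminaries

The data consist of a response vector $y\in\mathbb R^n$ and an $n\times p$ regressor matrix $X$, with $n\geqslant2$ and $p\geqslant1$. Throughout, $h$ is an integer with $n/2<h\leqslant n$. The constants $a>0$, $\lambda>0$ and $q_1,\dots,q_p\in\mathbb R$ are fixed. We use the Euclidean norm for vectors and the operator norm for matrices.

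### 2.1 Pairwise differences

The matrix $\operatorname{Sym}(X)$ has a row $x_i-x_k$ for each of the $n(n-1)$ ordered pairs $(i,k)$ with $i\ne k$. The vector $\operatorname{Sym}(y)$ is formed in the same way. Any $h$ cases give rise to $\tilde h:=h(h-1)$ pairs.

### 2.2 The cellwise MCD objective

Let $U$ be a matrix with $p$ columns and $W$ a binary matrix of the same size. The cell $u_{ij}$ is *kept* if $W_{ij}=1$ and *flagged* otherwise. Write $J_i$ for the set of kept positions in row $i$, and $u_{i,J_i}$ and $\Sigma_{J_iJ_i}$ for the corresponding parts of that row and of a positive definite $p\times p$ matrix $\Sigma$. The cellMCD objective with center zero is

$$
F(U,W,\Sigma)=\sum_i\Big(\ln\det(2\pi\Sigma_{J_iJ_i})+u_{i,J_i}^\top(\Sigma_{J_iJ_i})^{-1}u_{i,J_i}\Big)+\sum_{i,j}q_j(1-W_{ij}).
\tag{1}
$$

A row without kept cells contributes zero to the first sum.

### 2.3 Univariate location

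Call a location estimator $T:\mathbb R^n\to\mathbb R$ *resistant* if, for every $K$, it is bounded on the set of samples that have at least $h$ entries in $[-K,K]$. The median is resistant because $h>n/2$.

The univariate MCD location is the mean of an $h$-subset with the smallest sum of squared deviations from its own mean. It is resistant by a classical argument. If $h$ entries lie in $[-K,K]$, that smallest sum is at most $hK^2$. Since $2h>n$, the chosen subset contains one of these entries, so $|T|\leqslant K+\sqrt h\,K$.

## 3 Methodology

### 3.1 The cellLTS coefficients

We recall the estimator from Section 3.1 of RR. Ties between minimizers may be broken in any way.

**Step 1.** The regressors are cleaned without using $y$.

**(a)** Minimize $F(\operatorname{Sym}(X),W,\Sigma)$ over all $\Sigma$ with eigenvalues at least $a$ and all $W$ with at least $\tilde h$ ones per column. Let $\hat\Sigma$ be half the minimizing $\Sigma$. Its eigenvalues are thus at least $b:=a/2$.

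**(b)** Let $\hat\mu_j$ be a resistant location estimate of column $j$ of $X$, and put $U=X-\mathbf 1_n\hat\mu^\top$.

**(c)** Start from the $n\times p$ pattern $W$ that keeps the cells with $u_{ij}^2\leqslant\chi^2_{1,0.99}\,\hat\Sigma_{jj}$. Cycle through the columns of $W$ any finite number of times. Each update replaces one column by an admissible column that minimizes $F(U,W,\hat\Sigma)$, with the other columns held fixed. A column is *admissible* if it has at least $h$ ones.

**(d)** Form $\hat X$, with rows $\hat x_i$, by retaining the kept cells of $X$ and replacing each flagged cell by

$$
\hat x_{ij}=\hat\mu_j+\hat\Sigma_{jJ_i}(\hat\Sigma_{J_iJ_i})^{-1}u_{i,J_i},
\tag{2}
$$

which is read as $\hat\mu_j$ when $J_i$ is empty.

**Step 2.** The response is regressed on $\hat X$.

**(e)** Divide $\operatorname{Sym}(y)$ by its univariate MCD scale $s$, with subset size $\tilde h$. Divide column $j$ of $\operatorname{Sym}(\hat X)$ by $\sigma_j:=\hat\Sigma_{jj}^{1/2}$. Call the resulting rows $\tilde y_{ik}$ and $\tilde x_{ik}$.

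**(f)** Minimize $\sum_{(i,k)\in\tilde H}(\tilde y_{ik}-\tilde x_{ik}^\top\theta)^2+\lambda\|\theta\|^2$ over $\theta\in\mathbb R^p$ and all sets $\tilde H$ of $\tilde h$ pairs. In the original units the slopes are $\hat\beta_j=s\hat\theta_j/\sigma_j$.

**(g)** Let $\hat\alpha$ be the univariate MCD location of the $n$ numbers $r_i(\hat\beta)$, where $r_i(\beta):=y_i-\hat x_i^\top\beta$.

RR leave three details open.

* In (b) they ask for a robust location estimate. We allow any resistant one.
* In (c) they do not say whether the column constraint of cellMCD is retained. Our proof is the same if every binary column is declared admissible.
* In (g) they do not name the subset size. We take it to be $h$, and treat other choices in Section B.

Now substitute $\theta_j=\sigma_j\beta_j/s$ in the objective of (f) and multiply by $s^2$. This shows that $\hat\beta$, together with its subset, minimizes

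$$
Q(\beta,\tilde H)=\sum_{(i,k)\in\tilde H}\big(r_i(\beta)-r_k(\beta)\big)^2+\lambda\sum_{j=1}^p\hat\Sigma_{jj}\,\beta_j^2 .
\tag{3}
$$

The scale $s$ has disappeared, so it never needs to be bounded. When ties make $s=0$, the division in (e) is impossible and we take (3) as the definition. The results also hold if such datasets are excluded instead.

### 3.2 Breakdown

Put $Z=[y;X]$ and $\hat\gamma=(\hat\alpha,\hat\beta^\top)^\top$. The cellwise breakdown value of $\hat\gamma$ at $Z$ is

$$
\varepsilon_n^*(\hat\gamma,Z)=\min\Big\{\frac mn:\ \sup_{Z^{\rm con}}\|\hat\gamma(Z^{\rm con})-\hat\gamma(Z)\|=\infty\Big\},
$$

where $Z^{\rm con}$ ranges over the matrices that differ from $Z$ in at most $m$ cells per column. For the casewise breakdown value, $Z^{\rm con}$ differs from $Z$ in at most $m$ rows.

**Proposition.** *Let $n/2<h\leqslant n$. At every dataset $Z$, the cellLTS estimator of Section 3.1 satisfies $\varepsilon_n^*(\hat\gamma,Z)=(n-h+1)/n$.*

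Since $[(n+p+1)/2]\geqslant[n/2]+1>n/2$, this contains the Proposition of RR. It needs no general position, and its condition on $h$ does not involve $p$. Their Corollary extends in the same way.

**Corollary.** *Under the same conditions, the casewise breakdown value of cellLTS is also $(n-h+1)/n$.*

Both are proved in Section A. For the upper bound we contaminate the response, whereas RR contaminate only $X$ and show that $\hat\Sigma$ explodes. That explosion does not by itself establish breakdown of $\hat\gamma$. In fact, (A.2) shows that the slopes stay bounded even if every cell of $X$ is replaced.

## 4 Conclusion

For $h>n/2$, each part of the breakdown result has a simple cause. The ridge penalty and the eigenvalue constraint protect the slopes as long as $h$ responses are clean. The cleaning step keeps all of $\hat X$ bounded, which protects the intercept. Once only $h-1$ responses are clean, the fit can be lifted at will. No geometric assumption on the data is needed.

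Implementations use approximate minimization, data-dependent tuning, subsets of the pairs, and reweighting. The result proved here does not cover those modifications.

---

# Supplementary Material

## A Proofs

The following lemma is used to bound the intercept.

**Lemma.** *Let $(U,W,\Sigma)$ range over a family of triples of fixed dimensions in which all eigenvalues of $\Sigma$ are at least $b$.*

*(i) If $F$ is bounded above and every column of $W$ contains a one, then $\Sigma$ is bounded.*

*(ii) If $\Sigma$ is bounded, then $F$ is bounded above if and only if the kept cells of $U$ are bounded.*

**Proof.** Up to a term that depends only on $W$, and so takes finitely many values, $F$ equals $\sum_iL_i$ with

$$
L_i=\ln\det(\Sigma_{J_iJ_i}/b)+u_{i,J_i}^\top(\Sigma_{J_iJ_i})^{-1}u_{i,J_i}.
$$

The eigenvalues of $\Sigma_{J_iJ_i}$ lie in $[b,\|\Sigma\|]$, so every $L_i\geqslant0$. For $j\in J_i$, the largest of these eigenvalues is at least $\Sigma_{jj}$, and the quadratic form is at least $u_{ij}^2/\Sigma_{jj}$ by the Cauchy–Schwarz inequality. Hence

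$$
\ln\frac{\Sigma_{jj}}b+\frac{u_{ij}^2}{\Sigma_{jj}}\ \leqslant\ L_i\ \leqslant\ p\ln\frac{\|\Sigma\|}b+\frac{\|u_{i,J_i}\|^2}b ,
$$

where both terms on the left are nonnegative. The two inequalities give (ii). The left one also gives (i), because $\|\Sigma\|\leqslant\sum_j\Sigma_{jj}$. $\square$

For a fixed dataset, (i) shows that the sublevel sets in step (a) are compact, so that minimum exists. The minimum of (3) exists because of its penalty term.

**Proof of the breakdown value.**

*Upper bound.* Add $t>0$ to $n-h+1$ of the responses and change nothing else. Then $\hat X$ does not depend on $t$. By (g), $\hat\alpha$ is the mean of $y_i^{\rm con}-\hat x_i^\top\hat\beta$ over some $h$-subset $H$, and $H$ contains at least one shifted case. Therefore

$$
\min_i y_i+\frac th\ \leqslant\ \frac1h\sum_{i\in H}y_i^{\rm con}\ =\ \frac1h\sum_{i\in H}(\hat\alpha+\hat x_i^\top\hat\beta)\ \leqslant\ \big(1+\max_i\|\hat x_i\|\big)\,\|\hat\gamma\| ,
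\tag{A.1}
$$

so $\|\hat\gamma\|\to\infty$ as $t\to\infty$. (The entries of $\operatorname{Sym}(y^{\rm con})$ are affine in $t$, so for large $t$ there are no new ties or zeros among them. Thus $s$ remains positive if it was positive at $Z$.)

*Lower bound.* Replace at most $n-h$ cells in each column of $Z$, and call the other cells clean. All estimates below are computed from the contaminated data. "Bounded" means bounded uniformly over all such contaminations and all ways of breaking ties.

*The slopes.* Let $R$ be the range of the original responses, and let $\tilde H_0$ consist of the $\tilde h$ pairs among $h$ cases with a clean response. Since $\hat\Sigma_{jj}\geqslant b$, formula (3) gives

$$
\lambda b\,\|\hat\beta\|^2\ \leqslant\ \min Q\ \leqslant\ Q(0,\tilde H_0)\ \leqslant\ \tilde hR^2 .
\tag{A.2}
$$

*The cleaned regressors.* In (a), consider the candidate with $\Sigma=aI$ that keeps exactly the differences of two clean cells. It keeps at least $\tilde h$ cells per column, and its objective is bounded above by (ii). The minimum is no larger, so $\hat\Sigma$ is bounded by (i). In (b), $\hat\mu$ is bounded by resistance. Hence the clean cells of $U$ are bounded, and so are the cells kept at the start of (c).

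Suppose the kept cells are bounded before column $j$ is updated. Keeping exactly the clean cells of that column is admissible, and by (ii) this choice has an objective that is bounded above. The update does at least as well, so by (ii) its kept cells are bounded too. Applying this $p$ times bounds the kept cells and $F$ after the first cycle. From then on every current column is admissible, so $F$ cannot increase. By (ii), the final kept cells are bounded, independently of the number of cycles.

The inverse matrix in (2) has norm at most $1/b$, so the imputed cells are bounded as well. Thus all of $\hat X$ is bounded.

*The intercept.* Since $\hat X$ and $\hat\beta$ are bounded, $r_i(\hat\beta)$ is bounded for every case with a clean response. There are at least $h$ such cases, and the MCD location is resistant by Section 2.3, so $\hat\alpha$ is bounded. Together with (A.2), this shows that $n-h$ replaced cells per column cannot cause breakdown. $\square$

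**Proof of the Corollary.** Replacing at most $n-h$ rows changes at most $n-h$ cells per column, so it leaves $\hat\gamma$ bounded. The contamination in (A.1) changes only $n-h+1$ rows. $\square$

## B Additional result for the slopes

This section is not needed for the Proposition or the Corollary. It shows that the choice made in step (g) is inessential, except in a degenerate situation.

**Remark.** *Let $n/2<h\leqslant n$, and suppose that the matrix $\hat X$ computed from the original data has two different rows. Then $\hat\beta$ alone has cellwise and casewise breakdown value $(n-h+1)/n$. For such data, the Proposition and the Corollary hold with any resistant location estimator in (g).*

The assumption holds, for example, when (c) keeps at least $h$ cells per column and some column of $X$ has no $h$ equal entries.

**Proof.** The lower bound in Section A used nothing about (g) except resistance. It remains to break down $\hat\beta$ with $n-h+1$ responses.

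Choose an $h$-subset $H$ on which the rows of $\hat X$ are not all equal, and let $\bar x$ be the mean of these rows. Number the cases so that $H=\{1,\dots,h\}$ and $\hat x_h\ne\bar x$. Replace $y$ by $y+tv$, where $v_i=0$ for $i<h$ and $v_i=2(i-h)+1$ for $i\geqslant h$. This leaves $\hat X$ and $\hat\Sigma$ unchanged.

Suppose that $\hat\beta$ stays bounded as $t\to\infty$. Then $r_i(\hat\beta)-r_k(\hat\beta)=t(v_i-v_k)+O(1)$. We have $|v_i-v_k|\leqslant1$ for the $\tilde h$ pairs within $H$, and $|v_i-v_k|\geqslant2$ for all other pairs. For large $t$, the optimal $\tilde H$ in (3) therefore consists of the pairs within $H$. The gradient of $Q(\cdot,\tilde H)$ vanishes at $\hat\beta$, which gives

$$
\lambda\operatorname{diag}(\hat\Sigma)\,\hat\beta=\sum_{(i,k)\in\tilde H}\big(r_i(\hat\beta)-r_k(\hat\beta)\big)(\hat x_i-\hat x_k)=2ht\,(\hat x_h-\bar x)+O(1).
$$

The left side is bounded and the right side is not, a contradiction. $\square$
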